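\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\up}{^{\uparrow}}
\newcommand{\ic}{\mathbin{\square}}
\DeclareMathOperator{\conv}{conv}

\title{Prescribing the product of dependent random variables\\ in a compact group}
\author{Claude}
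\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when random elements $X_1,\dots,X_d$ of a compact metrizable group, with given marginals, can be coupled so that $X_1\cdots X_d$ equals any prescribed element. For the group of signs, the answer is given by the parity polytopes, which govern the sharpness of the universal bounds on real mixed moments. We prove a criterion for every compact metrizable group. Let $p$ be the least prime dividing the order of a finite quotient of the group. Average the Lorenz curve of each marginal over the points $1/p,\dots,(p-1)/p$, or over $[0,1]$ if the group is connected. If these averages add up to at least one, every value of the product can be prescribed. For every nontrivial abelian group and every $d\ge2$, this is the weakest sufficient condition that depends only on the Lorenz curves. The result is a counterpart for couplings of the sumset theorems of Cauchy--Davenport, Kneser and Kemperman. As an application, we find the exact range of a complex mixed moment when the moduli have continuous laws with finite $d$th moments and the conditional phases satisfy the criterion. For symmetric unimodal phases, the criterion is necessary and sufficient for this range to fill the universal disc.
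\end{abstract}

\section{Introduction}\label{sec:intro}

A basic problem of dependence uncertainty is to find the range of $\E[X_1\cdots X_d]$ when only the marginal distributions are known. \citet{BCRV} solve it for real marginals that are symmetric about zero. \citet{BC} treat asymmetric marginals by separating magnitudes from signs. The comonotonic coupling of the magnitudes gives a universal bound, which is attained precisely when the signs can be coupled, at almost every level, to have a prescribed product. They identify this requirement with membership in a parity polytope. By the inequalities of \citet{Jer}, signs that are positive with probabilities $\pi_1,\dots,\pi_d$ admit both values of the product iff
\begin{equation}\label{eq:parity}
\sum_{i=1}^d\min(\pi_i,1-\pi_i)\ge1 .
\end{equation}

The same separation applies to complex variables, such as the Fourier coefficients whose mixed moments define higher-order spectra. The signs then become phases, and the group $\{\pm1\}$ becomes the circle or a group of roots of unity. This leads to a general question. Given laws $\mu_1,\dots,\mu_d$ on a compact group $G$, when can one find, for every $g\in G$, random elements $X_i\sim\mu_i$ with $X_1\cdots X_d=g$ almost surely?

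On the real line, the existence of a coupling with constant sum is known as joint mixability \citep{WW11,WW16}. \citet{W15} formulates that notion on semigroups and observes that the constant need not be unique on a finite cyclic group. For a finite abelian group, the marginals compatible with a fixed product form a polytope that also appears in phylogenetics \citep{SS}. Its facets have been determined for some very small groups, such as $\Z_2\times\Z_2$ \citep{MRV}. The closest general result we know is due to \citet[Lemma~5.3]{GMT}. It gives the required coupling for three laws on a finite abelian group whose $\ell^1$ distances from the uniform law add up to at most one. That condition does not use the structure of the group, and it requires marginals that are close to uniform.

We find the extension of \eqref{eq:parity} to all compact metrizable groups. Let $L_\mu$ be the Lorenz curve of $\mu$, so that $L_\mu(s)$ is the mass carried by the lightest fraction $s$ of the group. Let $p$ be the least prime that divides the order of a finite quotient of $G$. Our criterion is
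\begin{equation}\label{eq:intro}
\sum_{i=1}^d\frac1{p-1}\sum_{j=1}^{p-1}L_{\mu_i}\Bigl(\frac jp\Bigr)\ge1,
\qquad\text{or}\qquad
\sum_{i=1}^d\int_0^1L_{\mu_i}(s)\d s\ge1\quad\text{if $G$ is connected.}
\end{equation}
For $G=\{\pm1\}$, this is \eqref{eq:parity}.

The paper makes three contributions. First, Theorem~\ref{thm:main} shows that \eqref{eq:intro} is sufficient, with no symmetry, smoothness or unimodality assumption. Second, Theorem~\ref{thm:sharp} shows that it is exact for every nontrivial abelian group: whenever it fails, some marginals with the same Lorenz curves cannot produce every element. Thus the threshold depends on an abelian group only through $p$. Third, Theorem~\ref{thm:complex} gives the range of a complex mixed moment when the conditional phases satisfy the criterion.

The proof applies sumset theorems to the level sets of dual potentials. For connected groups, it is a short combination of the inequality of \citet{Kem} with the mixing theorem of \citet{WW16}. The main work concerns groups with subgroups of many different odd indices, because different level sets may then be obstructed by different subgroups. We show that, for three potentials, any two obstructing subgroups generate a proper subgroup. We then prove a one-dimensional inequality that accounts exactly for the loss in Kneser's theorem, using a result of \citet{Peb}. Finally, we reduce $d$ marginals to three without further loss. Other functional versions of sumset theorems are given by \citet{MWW}, for sums of independent variables, and by \citet{vH}, for integrals of sup-convolutions.

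Section~\ref{sec:background} contains the notation and the dual formulation. Section~\ref{sec:main} states the criterion, proves its sharpness and settles two special cases. Section~\ref{sec:three} treats three marginals, and Section~\ref{sec:recursive} completes the proof by recursion. Section~\ref{sec:complex} gives the application and Section~\ref{sec:conclusion} concludes. Two longer proofs are in Appendix~\ref{app:proofs}.

\section{Background and preliminaries}\label{sec:background}

\subsection{Preliminaries}

Throughout, $d\ge2$ and $G$ is a compact metrizable group with Haar probability measure $\lambda$. Quotients are taken by closed normal subgroups, and abelian groups are usually written additively. We let $p(G)$ be the least prime dividing the order of a finite quotient of $G$. There is no such prime iff $G$ is connected, and we then set $p(G)=\infty$. We write $\T=\R/\Z$, $\|y\|$ for the distance from $y\in\T$ to $0$, and $\fr{x}=x-\fl{x}$. The probability space is atomless, and $V$ denotes a uniform variable on $[0,1]$ that is independent of the variables already introduced.

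A nonnegative random variable is \emph{monotone} if its law consists of a nonincreasing density on $(0,\infty)$ and possibly an atom at $0$. Equivalently, it is distributed as $aV$ for a random $a\ge0$. We use the following known results.

\begin{lemma}[\citealp{Kem,Kne}]\label{lem:sumsets}
Let $A,B\subset G$ be nonempty and compact.
\begin{enumerate}[(1)]
\item If $G$ is connected, then $\lambda(AB)\ge\min\{1,\lambda(A)+\lambda(B)\}$.
\item If $G$ is abelian and $\lambda(A+B)<\lambda(A)+\lambda(B)$, then the stabilizer $H$ of $A+B$ is open and $\lambda(A+B)=\lambda(A+H)+\lambda(B+H)-\lambda(H)$.
\item Let $B_1,\dots,B_d$ be nonempty subsets of a finite abelian group, and let $H$ be the stabilizer of their sum. If $B_i$ meets $n_i$ cosets of $H$, the sum contains at least $1+\sum_i(n_i-1)$ cosets of $H$.
\end{enumerate}
\end{lemma}

A compact set of full measure is all of $G$. By (1), nonempty compact subsets of a connected group whose measures add up to at least one therefore have product $G$.

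\begin{lemma}[\citealp{WW16,Peb}]\label{lem:mixing}
\leavevmode
\begin{enumerate}[(1)]
\item Monotone variables with values in $[0,\ell]$ whose means add up to at least $\ell$ can be coupled to have a constant sum.
\item Three nonincreasing probability mass functions on $\{0,\dots,q-1\}$ whose means add up to $q-1$ can be coupled to have sum $q-1$.
\end{enumerate}
\end{lemma}

Part (2) is Theorem~4 of \citet{Peb}. For nonincreasing densities with supports $[0,b_i]$ and total mean $M$, the condition of \citet{WW16} is $\max_ib_i\le M\le\sum_ib_i-\max_ib_i$. The second inequality follows from the first because $2M\le\sum_ib_i$. To allow atoms at $0$ in (1), spread them uniformly over $[0,\eta]$ and take a weak limit as $\eta\downarrow0$.

\subsection{Ranks and spread}

Let $\mu$ be a probability measure on $G$. Let $f$ be the density of its absolutely continuous part, and let $f^*$ be the nonincreasing rearrangement of $f$ on $[0,1]$. The \emph{Lorenz curve} of $\mu$ is $L_\mu(s)=\int_{1-s}^1f^*(u)\d u$. The \emph{rank} of $\mu$ is the monotone variable $U$ that has density $f^*$ on $(0,1)$ and its remaining mass at $0$. Every Borel set $A$ satisfies
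\begin{equation}\label{eq:rank}
\mu(A)\le\PP(U\le\lambda(A)).
\end{equation}
For an integer $q\ge2$, put $h_q(u)=\fl{qu}/(q-1)$, and put $h_\infty(u)=u$.

\begin{definition}[Spread]
The \emph{$q$-spread} of $\mu$ is $\rho_q(\mu)=\E[h_q(U)]$, where $U$ is the rank of $\mu$. Equivalently,
$$\rho_q(\mu)=\frac1{q-1}\sum_{j=1}^{q-1}L_\mu(j/q),\qquad \rho_\infty(\mu)=\int_0^1L_\mu(s)\d s.$$
\end{definition}

For $a\in[0,1]$ and $\alpha\ge0$, let $r_q(a)=\E[h_q(aV)]$ and $m(\alpha)=\E\fl{\alpha V}$. Thus $r_q(a)=m(qa)/(q-1)$ for finite $q$. Direct integration gives
\begin{equation}\label{eq:m}
m(\alpha)=k-\frac{k(k+1)}{2\alpha},\qquad k<\alpha\le k+1,\quad k=0,1,\dots.
\end{equation}
The function $m$ is continuous, vanishes on $[0,1]$ and is strictly increasing on $[1,\infty)$. For positive integers $n$, we have $m(n)=(n-1)/2$, so $r_q(1)=1/2$.

\begin{lemma}\label{lem:m}
\leavevmode
\begin{enumerate}[(1)]
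\item For integers $q\ge2$ and $a\in[0,1]$, we have $r_q(a)\le r_{q+1}(a)\le a/2$. Hence $\E[h_q(U)]$ is nondecreasing in $q\in\{2,3,\dots,\infty\}$ for every monotone $U$ on $[0,1]$.
\item For $\alpha>1$, we have $\alpha/2-1/2\le m(\alpha)\le\alpha/2-(\sqrt2-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The function $ar_q(a)=\int_0^ah_q$ is convex, and it is affine between consecutive multiples of $1/q$. By \eqref{eq:m}, both $r_q$ and $r_{q+1}$ equal $(j-1)/(2q)$ at $a=j/(q+1)$, for $1\le j\le q+1$. So $ar_{q+1}(a)$ is a piecewise affine interpolant of the convex function $ar_q(a)$ and lies above it. Letting $q\to\infty$ gives the bound $a/2$.

(2) The lower bound says that $\E\fr{\alpha V}\le1/2$. For the upper bound, \eqref{eq:m} gives $\alpha/2-m(\alpha)\ge\sqrt{k(k+1)}-k$, which is at least $\sqrt2-1$ for $k\ge1$.
\end{proof}

\subsection{The dual inequality}

For a continuous function $\varphi:G\to\R$, define
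$$\varphi\up(u)=\inf\{t:\lambda(\varphi\le t)>u\},\qquad u\in[0,1).$$
This function is bounded, nondecreasing and right-continuous, and $\varphi\up(0)=\min\varphi$. The inf-convolution
$$(\varphi_1\ic\cdots\ic\varphi_d)(g)=\min\Bigl\{\sum_i\varphi_i(x_i):x_1\cdots x_d=g\Bigr\}$$
of continuous functions is again continuous.

\begin{definition}
The laws $\mu_1,\dots,\mu_d$ are \emph{totally mixable} if, for each $g\in G$, there are $X_i\sim\mu_i$ with $X_1\cdots X_d=g$ a.s. The group $G$ has \emph{property $D_q$} if
\begin{equation}\label{eq:dual}
(\varphi_1\ic\cdots\ic\varphi_d)(g)\le\sum_{i=1}^d\E[\varphi_i\up(U_i)]
\end{equation}
for all $d\ge2$, all $g\in G$, all continuous $\varphi_i$, and all monotone $U_i$ on $[0,1]$ with $\sum_i\E[h_q(U_i)]\ge1$.
\end{definition}

By Lemma~\ref{lem:m}, $D_q$ implies $D_{q'}$ for $q'\le q$. In proving $D_q$, we may assume that $\sum_i\E[h_q(U_i)]=1$. Indeed, multiplying the $U_i$ by an independent Bernoulli variable preserves monotonicity and does not increase the right side of \eqref{eq:dual}.

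\begin{lemma}\label{lem:dual}
\leavevmode
\begin{enumerate}[(1)]
\item If $G$ has property $D_q$ and $\sum_i\rho_q(\mu_i)\ge1$, then $\mu_1,\dots,\mu_d$ are totally mixable.
\item Let $u_1,\dots,u_d\in[0,1)$. Suppose that $u_i+u_j\ge1$ for some $i\ne j$, or that $G$ is connected and $\sum_iu_i\ge1$. Then $\varphi_1\ic\cdots\ic\varphi_d\le\sum_i\varphi_i\up(u_i)$ on $G$, for all continuous $\varphi_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We use the separation argument of \citet{Str}. The tuples of marginals of probability measures on $\{x_1\cdots x_d=g\}$ form a convex weak$^*$ compact set. If $(\mu_i)$ lies outside it, there are continuous $\varphi_i$ with
$$\sum_i\int\varphi_i\d\mu_i<(\varphi_1\ic\cdots\ic\varphi_d)(g).$$
Let $U_i$ be the rank of $\mu_i$. It has no atom other than $0$, so \eqref{eq:rank} gives $\mu_i(\varphi_i\le t)\le\PP(\varphi_i\up(U_i)\le t)$ for every $t\ge\min\varphi_i$. Hence $\int\varphi_i\d\mu_i\ge\E[\varphi_i\up(U_i)]$, which contradicts \eqref{eq:dual}.

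(2) For $\eta>0$, the compact set $A_i=\{\varphi_i\le\varphi_i\up(u_i)+\eta\}$ has measure greater than $u_i$. We have $A_1\cdots A_d=G$. In the first case, this follows by fixing the other factors, since two sets of total measure greater than one intersect. In the second case, it follows from Lemma~\ref{lem:sumsets}(1). Now let $\eta\downarrow0$.
\end{proof}

\section{A sharp criterion for prescribed products}\label{sec:main}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $G$ be a compact metrizable group and let $p=p(G)$. Probability measures $\mu_1,\dots,\mu_d$ on $G$ are totally mixable whenever
\begin{equation}\label{eq:criterion}
\sum_{i=1}^d\rho_p(\mu_i)\ge1.
\end{equation}
\end{theorem}

The proof is completed in Section~\ref{sec:recursive}. We first show that the criterion cannot be weakened.

\begin{theorem}\label{thm:sharp}
Let $p=p(G)$. Assume that $G$ has $\Z_p$ as a quotient if $p<\infty$, and $\T$ as a quotient if $p=\infty$. This holds for every nontrivial abelian $G$. The following are equivalent for laws $\mu_1,\dots,\mu_d$ on $G$:
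\begin{enumerate}[(1)]
\item condition \eqref{eq:criterion} holds;
\item every tuple $\nu_1,\dots,\nu_d$ with $L_{\nu_i}=L_{\mu_i}$ for all $i$ is totally mixable.
\end{enumerate}
Moreover, \eqref{eq:criterion} is necessary for the total mixability of $\mu_1,\dots,\mu_d$ themselves if $G=\Z_2$, or if $G=\T$ and each $\mu_i$ has a density that is a nonincreasing function of the distance to some point.
\end{theorem}

\begin{proof}
A finite abelian group of order divisible by $p$ maps onto $\Z_p$, and a nontrivial character of a connected group maps onto $\T$. This proves the assertion about abelian groups. Theorem~\ref{thm:main} shows that (1) implies (2). For the converse, let $\pi$ be the quotient map.

Suppose that $p<\infty$, and regard $\pi$ as taking values in $\{0,\dots,p-1\}$. Define $\nu_i$ by placing the values that $f_i^*$ takes on $[j/p,(j+1)/p)$ on the coset $\pi^{-1}(j)$, and placing any singular mass at the identity. For finite $G$ this is a permutation of the masses. For infinite $G$ it is possible because $\lambda$ is atomless. If $X_i\sim\nu_i$, then $\E[\pi(X_i)]=(p-1)\rho_p(\mu_i)$. If also $\pi(X_1\cdots X_d)=p-1$ a.s., then the integers $\pi(X_i)$ add up to at least $p-1$. Taking expectations gives \eqref{eq:criterion}.

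Suppose that $p=\infty$. Give $\nu_i$ the density $f_i^*(2\|\pi(x)\|)$, again with the singular mass at the identity. Then $\E[2\|\pi(X_i)\|]=\rho_\infty(\mu_i)$. If $\pi(X_1\cdots X_d)=1/2$ a.s., the triangle inequality gives $\sum_i2\|\pi(X_i)\|\ge1$, and \eqref{eq:criterion} follows.

In the last two cases of the statement, each $\mu_i$ is a translate of the law $\nu_i$ just constructed.
\end{proof}

\begin{corollary}\label{cor:cases}
The laws $\mu_1,\dots,\mu_d$ are totally mixable in each of the following cases:
\begin{enumerate}[(1)]
\item $G$ is connected, $\mu_i$ has a density bounded by $K_i$, and $\sum_i1/K_i\ge2$;
\item $G=\Z_p$ with $p$ prime, $\mu_i$ is uniform on $A_i$, and $\sum_i(\#A_i-1)\ge2(p-1)$;
\item $G$ is arbitrary, $\mu_i$ has a density $f_i$, and $\sum_i\int|f_i-1|\d\lambda\le d-2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (1), the rank of $\mu_i$ stochastically dominates $V/K_i$. In (2), $\rho_p(\mu_i)=m(\#A_i)/(p-1)$. In (3), $\rho_p(\mu_i)\ge L_{\mu_i}(1/2)\ge\frac12-\frac12\int|f_i-1|\d\lambda$.
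\end{proof}

The Cauchy--Davenport theorem makes every element of $\Z_p$ a sum of elements of the $A_i$ once $\sum_i(\#A_i-1)\ge p-1$. By (2) and Theorem~\ref{thm:sharp}, requiring each summand to be uniform on its set exactly doubles this threshold. For $d=3$ and finite abelian $G$, part (3) is the lemma of \citet{GMT}.

\subsection{The cases $p=\infty$ and $p=2$}

\begin{proposition}\label{prop:ends}
Every connected $G$ has property $D_\infty$, and every $G$ has property $D_2$.
\end{proposition}

\begin{proof}
If $\sum_i\E[U_i]\ge1$, Lemma~\ref{lem:mixing}(1) gives a coupling with $\sum_iU_i\ge1$. Taking expectations in Lemma~\ref{lem:dual}(2) proves the first claim.

For the second claim, let $P_i=\PP(U_i\ge1/2)$, with $\sum_iP_i=1$. It suffices to find a coupling in which two of the $U_i$ always add up to one. Let $f_i$ be the nonincreasing density of $U_i$ and put $c_i=f_i(1/2)$. Then $P_i\le c_i/2\le1-P_i$, so
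$$c_i\le2\sum_{j\ne i}P_j\le\sum_{j\ne i}c_j.$$
Divide a circle into arcs of lengths $c_1,\dots,c_d$. Let $w_{ij}$ be the length of the part of arc $i$ that is antipodal to arc $j$. The matrix $(w_{ij})$ is symmetric, with zero diagonal and row sums $c_i$.

For each $i$ with $P_i>0$, select the ordered pair $(i,j)$ with probability $P_iw_{ij}/c_i$. On this event, draw $U_i$ from its law conditioned on $[1/2,1]$ and set $U_j=1-U_i$. This uses the upper part of every marginal exactly. At a point $1-u<1/2$, it uses the density
$$\sum_{i:P_i>0}w_{ij}f_i(u)/c_i\le c_j\le f_j(1-u)$$
of the $j$th marginal. We complete the coupling by drawing each unassigned coordinate from the normalized unused part of its marginal.
\end{proof}

\section{The trivariate case}\label{sec:three}

In this section, $G$ is abelian and $p=p(G)$ is an odd prime.

\subsection{Obstructing subgroups}

For an integer $q\ge2$, call a triple $x\in[0,q)^3$ \emph{$q$-admissible} if
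$$\fl{x_1}+\fl{x_2}+\fl{x_3}=q-1\qquad\text{and}\qquad\fr{x_i}+\fr{x_j}\ge1\ \text{ for some }i\ne j.$$
The next lemma uses the fact that the level sets of a function are nested.

\begin{lemma}\label{lem:dichotomy}
Let $\varphi_1,\varphi_2,\varphi_3$ be continuous, with $(\varphi_1\ic\varphi_2\ic\varphi_3)(g)=0$ for some $g\in G$. For $u\in[0,1)^3$, consider the inequality
\begin{equation}\label{eq:good}
\varphi_1\up(u_1)+\varphi_2\up(u_2)+\varphi_3\up(u_3)\ge0.
\end{equation}
At least one of the following holds:
\begin{enumerate}
\item[(A)] there is an integer $q\ge p$ such that \eqref{eq:good} holds whenever $qu$ is $q$-admissible;
\item[(B)] \eqref{eq:good} holds whenever $u_1+u_2+u_3\ge1+1/(5p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $u$ \emph{deficient} if $\sum_iu_i\ge1$ and \eqref{eq:good} fails. For each deficient $u$, fix $\eta>0$ with $\sum_i\varphi_i\up(u_i)+3\eta<0$, and let $A_i=\{\varphi_i\le\varphi_i\up(u_i)+\eta\}$. Then $\lambda(A_i)>u_i$ and $g\notin A_1+A_2+A_3$. Consequently,
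$$\lambda(A_1+A_2)\le1-\lambda(A_3)<\lambda(A_1)+\lambda(A_2).$$
By Lemma~\ref{lem:sumsets}(2), the stabilizer $H$ of $A_1+A_2$ has finite index $n\ge2$. Since $A_1+A_2$ is also disjoint from $g-A_3+H$, the same lemma gives
\begin{equation}\label{eq:critical}
1<\sum_i\lambda(A_i)\le\sum_i\lambda(A_i+H)\le1+\frac1n.
\end{equation}
The set $A_i$ meets at least $\fl{nu_i}+1$ cosets of $H$. Therefore
\begin{equation}\label{eq:index}
\sum_i\fl{nu_i}\le n-2\qquad\text{and}\qquad\sum_iu_i<1+\frac1n.
\end{equation}

By \eqref{eq:critical}, the three sets $(A_i+H)\setminus A_i$ have total measure less than $\lambda(H)$. Let $i\ne j$, and take a nonempty intersection of $A_i$ with a coset of $H$ and a nonempty intersection of $A_j$ with a coset of $H$. Their measures add up to more than $\lambda(H)$, so their sum is a full coset. Thus each of the three sets $A_i+A_j$ is a union of cosets of $H$. None of them equals $G$, because $g\notin A_1+A_2+A_3$.

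Now let $u'$ be another deficient triple, with associated $A_i'$, $H'$ and $n'$. For each $i$, one of $A_i$ and $A_i'$ contains the other. Two of these three inclusions have the same direction, say $A_i'\subset A_i$ and $A_j'\subset A_j$. Then $A_i+A_j$ contains a coset of $H'$. Being invariant under $H$, it contains a coset of $H+H'$. Hence $H+H'\ne G$, and the index of $H+H'$ is a common divisor of $n$ and $n'$ greater than one.

Suppose that one of the indices $n$ is a power of a prime $q$. Then $q\ge p$, and $q$ divides all the indices. If $qu$ is $q$-admissible, then $\sum_iu_i\ge1$ and, for every positive integer $r$,
$$\sum_i\fl{rqu_i}=r(q-1)+\sum_i\fl{r\fr{qu_i}}\ge r(q-1)+(r-1)=rq-1.$$
By \eqref{eq:index}, $u$ is not deficient, so (A) holds.

Otherwise, every index that occurs has two distinct prime factors. Both are at least $p\ge3$, so the index is at least $5p$. The second inequality in \eqref{eq:index} now gives (B).
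\end{proof}

\subsection{One-dimensional inequalities}

The following two lemmas do not involve the group. They are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:add}
Let $\alpha,\beta>1$, and define $\gamma>1$ by $m(\gamma)=m(\alpha)+m(\beta)$. There are variables $Y$, $Y'$ and $W$, uniform on $[0,\alpha]$, $[0,\beta]$ and $[0,\gamma]$ respectively, such that
$$\fl{W}=\fl{Y}+\fl{Y'}\qquad\text{and}\qquad\fr{W}\le\max\{\fr{Y},\fr{Y'}\}\quad\text{a.s.}$$
Moreover, $m(\theta\gamma)\ge m(\theta\alpha)+m(\theta\beta)$ for all $\theta\in(0,1]$.
\end{lemma}

\begin{lemma}\label{lem:line}
Let $q\ge2$ be an integer, and let $t_1,t_2,t_3:[0,q)\to\R$ be bounded, nondecreasing and right-continuous. Assume one of the following:
\begin{enumerate}
\item[(A)] $\sum_it_i(x_i)\ge0$ for every $q$-admissible $x$;
\item[(B)] $\sum_it_i(x_i)\ge0$ whenever $\sum_ix_i\ge q+1/5$, and whenever $x_i+x_j\ge q$ for some $i\ne j$.
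\end{enumerate}
Then $\sum_i\E[t_i(Y_i)]\ge0$ for all monotone $Y_1,Y_2,Y_3$ on $[0,q]$ with $\sum_i\E\fl{Y_i}\ge q-1$.
\end{lemma}

\begin{proposition}\label{prop:three}
If $G$ is abelian and $p=p(G)$ is an odd prime, then \eqref{eq:dual} holds for $d=3$ and all monotone $U_i$ on $[0,1]$ with $\sum_i\E[h_p(U_i)]\ge1$.
\end{proposition}

\begin{proof}
Subtract a constant from $\varphi_1$ so that the left side of \eqref{eq:dual} is zero, and apply Lemma~\ref{lem:dichotomy}. In case (A), Lemma~\ref{lem:m}(1) gives $\sum_i\E\fl{qU_i}\ge q-1$. The claim follows from Lemma~\ref{lem:line}(A) with $t_i(x)=\varphi_i\up(x/q)$ and $Y_i=qU_i$. In case (B), take $q=p$ and use Lemma~\ref{lem:line}(B). Its hypothesis on pairs holds by Lemma~\ref{lem:dual}(2).
\end{proof}

\section{A recursive reduction}\label{sec:recursive}

\subsection{Reducing the number of marginals}

We now replace two potentials by their inf-convolution without losing any $p$-spread. For continuous $\varphi$ and $a\in[0,1]$, write $\bar\varphi(a)=\E[\varphi\up(aV)]$. This function is nondecreasing, and $\bar\varphi(1)=\int\varphi\d\lambda$.

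\begin{lemma}\label{lem:merge}
Let $G$ be abelian with $p=p(G)$ an odd prime, and let $\chi=\varphi_1\ic\varphi_2$. If $a,b\in[0,1]$ satisfy $r_p(a)+r_p(b)\le1/2$, then there is $c\in[0,1]$ with
$$r_p(c)\ge r_p(a)+r_p(b)\qquad\text{and}\qquad\bar\chi(c)\le\bar\varphi_1(a)+\bar\varphi_2(b).$$
\end{lemma}

\begin{proof}
If $b\le1/p$, then $r_p(b)=0$, and $c=a$ works because $\chi\up\le\varphi_1\up+\min\varphi_2$. By symmetry, we may assume that $a,b>1/p$.

Put $\varphi_3(z)=-\chi(-z)$. Then $(\varphi_1\ic\varphi_2\ic\varphi_3)(0)=0$, and $\varphi_3\up(1-w)=-\chi\up(w)$ for all but countably many $w$. Apply Lemma~\ref{lem:dichotomy} to these three functions.

In case (A), apply Lemma~\ref{lem:add} with $\alpha=qa$ and $\beta=qb$. Suppose first that $\gamma\le q$. Then $(Y,Y',q-W)$ is a.s.\ $q$-admissible, and taking expectations in \eqref{eq:good} gives $\bar\chi(\gamma/q)\le\bar\varphi_1(a)+\bar\varphi_2(b)$. The last assertion of Lemma~\ref{lem:add}, with $\theta=p/q$, shows that $c=\gamma/q$ works. Suppose next that $\gamma>q$. Then $m(\alpha)+m(\beta)+m(q)>q-1$. Lemma~\ref{lem:line}(A), applied to uniform variables on $[0,\alpha]$, $[0,\beta]$ and $[0,q]$, shows that $c=1$ works.

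In case (B), let $\alpha=pa$, $\beta=pb$ and $\gamma=\alpha+\beta-2/5$. These three numbers satisfy the triangle inequalities. By Lemma~\ref{lem:mixing}(1), there are uniform variables $Y$, $Y'$ and $W$ on $[0,\alpha]$, $[0,\beta]$ and $[0,\gamma]$ such that $Y+Y'+(\gamma-W)$ is constant. Comparing means gives $Y+Y'-W=1/5$. Let $c=\min(1,\gamma/p)$. The coordinates of
$$\bigl(Y/p,\ Y'/p,\ 1-cW/\gamma\bigr)$$
add up to at least $1+1/(5p)$, so \eqref{eq:good} gives $\bar\chi(c)\le\bar\varphi_1(a)+\bar\varphi_2(b)$. If $c=1$, the bound on $r_p(c)$ is the hypothesis of the lemma. Otherwise, it follows from Lemma~\ref{lem:m}(2), since
\[
m(\gamma)\ge\frac{\alpha+\beta}2-\frac7{10}\ge\frac{\alpha+\beta}2-2(\sqrt2-1)\ge m(\alpha)+m(\beta).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:abelian}
Every abelian $G$ has property $D_{p(G)}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:ends}, we may assume that $p=p(G)$ is an odd prime. We use induction on $d$, with $\sum_i\E[h_p(U_i)]=1$. If $d=2$, the bound $r_p(a)\le a/2$ forces both $U_i$ to be uniform on $[0,1]$, and Lemma~\ref{lem:dual}(2) applies with $U_2=1-U_1$. The case $d=3$ is Proposition~\ref{prop:three}.

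Let $d\ge4$. After relabelling, $\E[h_p(U_1)]+\E[h_p(U_2)]\le1/2$. Represent the laws of $U_1$ and $U_2$ as those of $aV$ and $bV$ for random $a,b\in[0,1]$. Put $\sigma=r_p(a)+r_p(b)$ and $\chi=\varphi_1\ic\varphi_2$. Since $\E[\sigma]\le1/2$, there is an event $F\supset\{\sigma>1/2\}$ with $\E[(\sigma-1/2)\mathbf 1_F]=0$. We define a random $c\in[0,1]$ as follows.

On $F$, let $c=1$. If $\PP(F)>0$, apply Proposition~\ref{prop:three} at $g=0$ to the functions $\varphi_1$, $\varphi_2$ and $z\mapsto-\chi(-z)$. As the three monotone variables, use $aV$ and $bV$ conditioned on $F$, and a uniform variable on $[0,1]$. We obtain
$$\bar\chi(1)\le\E[\bar\varphi_1(a)+\bar\varphi_2(b)\mid F].$$
Outside $F$, let $c$ be the least solution of $r_p(c)=\sigma$. Lemma~\ref{lem:merge} and the monotonicity of $\bar\chi$ give $\bar\chi(c)\le\bar\varphi_1(a)+\bar\varphi_2(b)$.

The monotone variable $U=cV$ therefore satisfies
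$$\E[h_p(U)]=\E[h_p(U_1)]+\E[h_p(U_2)],\qquad\E[\chi\up(U)]\le\E[\varphi_1\up(U_1)]+\E[\varphi_2\up(U_2)].$$
The induction hypothesis for $\chi,\varphi_3,\dots,\varphi_d$ and $U,U_3,\dots,U_d$ gives \eqref{eq:dual}.
\end{proof}

\subsection{Reducing to an abelian group}

The last step rearranges the potentials along cosets. The ordering of $\Z_r^k$ used below comes from \citet{BL} and \citet{EK}. The passage through solvability follows the approach of \citet{Kar} to the Cauchy--Davenport theorem in finite groups.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:dual}(1), it suffices to prove $D_p$. By Proposition~\ref{prop:ends}, we may assume that $p$ is an odd prime.

The Peter--Weyl theorem provides arbitrarily small closed normal subgroups with Lie quotients. Averaging over them approximates the $\varphi_i$ uniformly by functions on such quotients, and both sides of \eqref{eq:dual} are continuous under uniform convergence. We may thus assume that $G$ is a compact Lie group with $p(G)\ge p$. Its component group $G/G_0$ has odd order, so it is solvable \citep{FT}.

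Consider a normal subgroup $N$ of one of the following two types. To each we attach an abelian group $N^\sharp$, an element $y^*\in N^\sharp$, and a continuous function $\varphi^\sharp$ on $N^\sharp\times G/N$ that has the same distribution as $\varphi$ under Haar measure.
\begin{enumerate}[(i)]
\item $N=G_0$. Let $N^\sharp=\T$ and $y^*=1/2$. Let $\varphi^\sharp(y,xN)$ be the quantile of level $2\|y\|$ of $\varphi$ on the coset $xN$. This quantile function is continuous on $[0,1]$ because the coset is connected.
\item $N\cong\Z_r^k$ with $r$ prime. Let $N^\sharp=\Z_r^k$ and $y^*=(r-1,\dots,r-1)$. Let $R(y)$ be the integer whose digits in base $r$ are the coordinates of $y$. Let $\varphi^\sharp(y,xN)$ be the $(R(y)+1)$th smallest value of $\varphi$ on $xN$, counted with multiplicity.
\end{enumerate}
We claim that
\begin{equation}\label{eq:compress}
(\varphi_1\ic\cdots\ic\varphi_d)(g)\le(\varphi_1^\sharp\ic\cdots\ic\varphi_d^\sharp)(y^*,gN).
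\end{equation}
Let the points $(y_i,x_iN)$ attain the right side, and let $C_i=\{x\in x_iN:\varphi_i(x)\le\varphi_i^\sharp(y_i,x_iN)\}$. By normality, $C_1\cdots C_d=x_1\cdots x_dB_1\cdots B_d$, where $B_i\subset N$ is a conjugate of $x_i^{-1}C_i$. It suffices to show that $B_1\cdots B_d=N$, since then $g\in C_1\cdots C_d$.

In case (i), the $B_i$ are nonempty and compact. Their relative measures in $N$ add up to at least $\sum_i2\|y_i\|\ge1$, so Lemma~\ref{lem:sumsets}(1) applies. In case (ii), we have $\#B_i>R(y_i)$. Since $\sum_iy_i=y^*$, the digits in each position add up to at least $r-1$. Hence
$$\sum_i\fl{R(y_i)/r^j}\ge r^{k-j}-1,\qquad0\le j\le k.$$
If the stabilizer of $B_1\cdots B_d$ has order $r^j$, then $B_i$ meets at least $\fl{R(y_i)/r^j}+1$ of its cosets. By Lemma~\ref{lem:sumsets}(3), the product contains all $r^{k-j}$ cosets. This proves \eqref{eq:compress}.

It follows that $G$ has property $D_p$ if $N^\sharp\times G/N$ does. Use (i) to replace $G$ by $\T\times G/G_0$. A minimal normal subgroup of a finite solvable group is of type (ii). We can therefore apply (ii) repeatedly, each time passing to a smaller quotient of $G/G_0$ and adding an abelian direct factor. The process ends with $\T\times K$, where $K$ is abelian of order $\#(G/G_0)$. Since $p(\T\times K)\ge p$, this group has property $D_p$ by Proposition~\ref{prop:abelian}.
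\end{proof}

\section{Application to complex mixed moments}\label{sec:complex}

Let $\Gamma$ be the unit circle, with $p=\infty$, or the group of $n$th roots of unity for some $n\ge2$, with $p$ the least prime factor of $n$. Fix the laws of variables $Z_1,\dots,Z_d$ with values in $\{r\omega:r>0,\ \omega\in\Gamma\}$. Assume that $|Z_i|$ has a continuous distribution function $F_i$ and that $\E|Z_i|^d<\infty$. Let $\nu_{i,u}$ be the conditional law of the phase $Z_i/|Z_i|$ given $F_i(|Z_i|)=u$, and put
$$M=\int_0^1\prod_{i=1}^dF_i^{-1}(u)\d u.$$
Every coupling satisfies $\E\prod_i|Z_i|\le M$, with equality iff the moduli are comonotonic \citep[Lemma~1]{BC}. The set $\mathcal R$ of all attainable values of $\E[Z_1\cdots Z_d]$ is therefore contained in $M\conv(\Gamma)$. This universal region is a segment, a regular polygon or a disc.

\begin{theorem}\label{thm:complex}
Under the assumptions above, $\mathcal R=M\conv(\Gamma)$ whenever
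\begin{equation}\label{eq:phases}
\sum_{i=1}^d\rho_p(\nu_{i,u})\ge1\qquad\text{for a.e. }u\in(0,1).
\end{equation}
Condition \eqref{eq:phases} is also necessary if $\Gamma=\{\pm1\}$, or if $\Gamma$ is the circle and each $\nu_{i,u}$ has a density that is nonincreasing in the distance to some point, which may depend on $i$ and $u$.
\end{theorem}

\begin{proof}
Fix $\omega\in\Gamma$. The map that sends a probability measure on $\{s\in\Gamma^d:s_1\cdots s_d=\omega\}$ to its marginals is continuous on a compact metrizable space. It thus has a Borel right inverse on its image. By Theorem~\ref{thm:main}, that image contains $(\nu_{1,u},\dots,\nu_{d,u})$ for a.e.\ $u$. We can therefore construct a uniform variable $U$ and phases $S_i$ such that $S_1\cdots S_d=\omega$ and $S_i$ has law $\nu_{i,u}$ given $U=u$. The variables $F_i^{-1}(U)S_i$ have the required marginals, and their expected product is $M\omega$. Mixing couplings shows that $\mathcal R$ is convex, which proves sufficiency.

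Conversely, suppose that a coupling has expected product $M\omega$. Then its moduli are comonotonic, so the variables $F_i(|Z_i|)$ coincide a.s., and the product of its phases is $\omega$ a.s. Conditioning on their common value $u$ gives, for a.e.\ $u$, a coupling of the $\nu_{i,u}$ with product $\omega$. If $\mathcal R=M\conv(\Gamma)$, this holds outside a single null set for all $\omega$ in a countable dense subset of $\Gamma$. By weak compactness, it holds for all $\omega$. The last assertion of Theorem~\ref{thm:sharp} now gives \eqref{eq:phases}.
\end{proof}

For $\Gamma=\{\pm1\}$, this is the condition of \citet{BC} for both universal bounds to be sharp. The next example is the complex version of their linear densities.

\begin{example}
Let $Z_i$ have density $(1+\operatorname{Re}(\bar\theta_iz))/\pi$ on the unit disc, where $|\theta_i|\le1$. Then $F_i(r)=r^2$ and $M=2/(d+2)$. Given $|Z_i|=r$, the angle $x\in[-\pi,\pi]$ measured from the direction of $\theta_i$ has density $(1+|\theta_i|r\cos x)/(2\pi)$. Its rank is distributed as $|x|/\pi$, so its spread is $1/2-2|\theta_i|r/\pi^2$. By Theorem~\ref{thm:complex}, the values of $\E[Z_1\cdots Z_d]$ fill the closed disc of radius $2/(d+2)$ iff
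$$\sum_{i=1}^d|\theta_i|\le\frac{(d-2)\pi^2}4.$$
For $d=3$ the threshold is $\pi^2/4$, compared with $1$ for the real linear densities in \citet{BC}.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The condition under which random signs can be given either parity is one case of a criterion that holds in every compact metrizable group. Marginals whose $p$-spreads add up to at least one can be coupled to have any prescribed product. For nontrivial abelian groups, no weaker condition on the Lorenz curves is sufficient. Applied to conditional phases, the criterion yields sharp bounds on complex mixed moments.

Two questions are not settled here. For groups without the quotient required in Theorem~\ref{thm:sharp}, such as $\mathrm{SO}(3)$ and the nonabelian finite simple groups, we prove sufficiency but do not determine the optimal criterion. We also do not determine the range of a complex mixed moment when \eqref{eq:phases} fails.

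\appendix

\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Write $\alpha=k+\varepsilon$ and $\beta=l+\varepsilon'$, with integers $k,l\ge1$ and $\varepsilon,\varepsilon'\in(0,1]$. The law of $\fl{\alpha V}$ is a mixture of the uniform laws on $\{0,\dots,k\}$ and $\{0,\dots,k-1\}$. The longer one has weight
\begin{equation}\label{eq:weight}
w=\frac{(k+1)\varepsilon}{k+\varepsilon},\qquad\text{and}\qquad\varepsilon\le w\le\frac{2\varepsilon}{1+\varepsilon}\le\frac{1+\varepsilon}2.
\end{equation}
Every weight in $(0,1]$ arises from some $\varepsilon\in(0,1]$. Define $w'$ in the same way for $\beta$.

Select the two longer components on events of probabilities $w$ and $w'$ that overlap as little as possible. The number $J$ of longer components selected then takes at most two consecutive values, and $\PP(J=2)=(w+w'-1)_+$.

Uniform variables on $\{0,\dots,j\}$ and $\{0,\dots,j'\}$ can be coupled to have a uniform sum on $\{0,\dots,j+j'\}$. To see this, count how many of $j$, and of $j'$, further independent uniform variables fall below a common uniform variable \citep[Lemma~9]{Peb}. Use this coupling given the selected components, and call the resulting integers $D$ and $D'$. Given $J$, their sum is uniform on $\{0,\dots,k+l-2+J\}$. It therefore has the law of $\fl{\gamma'V}$ for some $\gamma'>1$, and comparing means gives $\gamma'=\gamma$.

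Write $\gamma=n+\varepsilon''$, with $n$ an integer and $\varepsilon''\in(0,1]$. Put $Y=D+V$ if $D<k$, and $Y=D+\varepsilon V$ if $D=k$. Define $Y'$ from $(D',l,\varepsilon')$ and $W$ from $(D+D',n,\varepsilon'')$ by the same rule, with the same $V$. These variables have the required laws and integer parts. Unless $(D,D')=(k,l)$, we have $\max\{\fr Y,\fr{Y'}\}=V\ge\fr W$. If $(D,D')=(k,l)$ has positive probability, then $n=k+l$, and the longer component for $\gamma$ has weight $w+w'-1$. Applying \eqref{eq:weight} to $\gamma$, $\alpha$ and $\beta$ gives
$$\varepsilon''\le w+w'-1\le\frac{\varepsilon+\varepsilon'}2.$$
The inequality for the fractional parts thus holds on this event too.

Finally, the mean of the lowest fraction $\theta$ of the law of a bounded variable $R$ equals
$$\min\{\E[RZ]:0\le Z\le1/\theta,\ \E[Z]=1\},$$
which is superadditive in $R$. For $R=\fl{Y}$, this mean is $\theta^{-1}\int_0^\theta\fl{\alpha v}\d v=m(\theta\alpha)$. The last assertion follows from $\fl W=\fl Y+\fl{Y'}$.
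\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
\emph{Step 1: a Lagrange multiplier.} This step is a dual form of the reduction to simple distributions in \citet[Section~2]{Peb}. Let $\Phi_i(\alpha)=\E[t_i(\alpha V)]$, a continuous nondecreasing function on $[0,q]$. For $\kappa\ge0$, call $(\alpha_1,\alpha_2,\alpha_3)$ \emph{optimal} if each $\alpha_i$ minimizes $\Phi_i-\kappa m$ on $[0,q]$.

For $\kappa=0$, the zero triple is optimal. For large $\kappa$, every optimal triple has $\sum_im(\alpha_i)>q-1$, because $3m(q)>q-1$. Fix $\kappa$ as the supremum of the multipliers for which some optimal triple has $\sum_im(\alpha_i)\le q-1$. Limits of optimal triples are optimal. At this $\kappa$, there is therefore an optimal triple for which the sum is at most $q-1$, and one for which it is at least $q-1$.

Pass from one to the other by changing one coordinate at a time. After relabelling, we find optimal triples $(\alpha_1,\alpha_2,\alpha_3)$ and $(\alpha_1,\alpha_2,\alpha_3')$ such that either $\alpha_3=\alpha_3'$ and $\sum_im(\alpha_i)=q-1$, or $\alpha_3<\alpha_3'$ and
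$$m(\alpha_1)+m(\alpha_2)+m(\alpha_3)<q-1<m(\alpha_1)+m(\alpha_2)+m(\alpha_3').$$
Lemma~\ref{lem:m}(1) gives $m(\alpha)\le\alpha(q-1)/(2q)$ on $[0,q]$. Thus $\sum_i\alpha_i\ge2q$ in the first case, and $\alpha_1+\alpha_2>q$ in the second. In both cases, the two largest of $\alpha_1,\alpha_2,\alpha_3$ add up to more than $q$.

Let $e_i=\min(\Phi_i-\kappa m)$ and $B=\sum_ie_i+\kappa(q-1)$. Monotone laws are mixtures of uniform laws on intervals $[0,\alpha]$, so the variables in the statement satisfy $\sum_i\E[t_i(Y_i)]\ge B$. It remains to prove that $B\ge0$.

\emph{Step 2: two ways to bound $B$.} Let $Z_1$ and $Z_2$ be uniform on $[0,\alpha_1]$ and $[0,\alpha_2]$. Let $Z_3$ follow the mixture of the uniform laws on $[0,\alpha_3]$ and $[0,\alpha_3']$ for which $\sum_i\E\fl{Z_i}=q-1$. By optimality,
\begin{equation}\label{eq:first}
B=\sum_i\E[t_i(Z_i)].
\end{equation}

Next, let $s_i(x)=t_i(x)-\kappa\fl x-e_i$. We have $\int_0^\alpha s_i\ge0$ for every $\alpha\in[0,q]$, with equality at $\alpha_i$. So $s_i$ has a nonpositive average on every interval $[z,\alpha_i]$ with $0\le z<\alpha_i$. We call such an interval \emph{terminal}. Put $k_i=\max(\lceil\alpha_i\rceil-1,0)$. Since $s_i$ is nondecreasing on $[k_i,\alpha_i)$, we also have $s_i(k_i)\le0$. This remains true if $\alpha_i=0$, because then $s_i(0)=0$. For any random triple $x$ with $\sum_i\fl{x_i}=q-1$ a.s.,
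\begin{equation}\label{eq:second}
B=\sum_i\E[t_i(x_i)]-\sum_i\E[s_i(x_i)].
\end{equation}

Order the indices as $a,b,c$ so that $\alpha_a\ge\alpha_b\ge\alpha_c$. Then $\alpha_a+\alpha_b>q$ and $q-1\ge k_a\ge k_b\ge k_c$.

\emph{Step 3: hypothesis (A).} There are three cases.

\emph{Case 1: $k_a+k_c\le q-1$.} Let $x_c=k_c$, let $x_a$ be uniform on $[q-k_c-\alpha_b,\alpha_a]$, and let $x_b=q-k_c-x_a$. The interval has positive length because $\alpha_a+\alpha_b>q$. Since $\alpha_b\le\alpha_a\le q-k_c$, both $x_a$ and $x_b$ are uniform on terminal intervals. The triple is a.s.\ $q$-admissible, so \eqref{eq:second} gives $B\ge0$.

\emph{Case 2: $k_b+k_c\ge q$.} By Lemma~\ref{lem:mixing}(2), the integer parts of the $Z_i$ can be coupled to have sum $q-1$. Any two of the $k_i$ add up to at least $q$, so in every outcome at least two indices satisfy $\fl{Z_i}<k_i$. Given such an integer part, the fractional part of $Z_i$ is uniform on $[0,1)$. Give two such coordinates the fractional parts $V$ and $1-V$, and draw the remaining fractional part from its conditional law. The resulting triple is a.s.\ $q$-admissible, so \eqref{eq:first} gives $B\ge0$.

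\emph{Case 3: $k_b+k_c\le q-1<k_a+k_c$.} Put $j=q-1-k_a$. Then $0\le j<k_c\le k_b$, so $\alpha_b-j>1$ and $\alpha_c>1$. Apply Lemma~\ref{lem:add} to these two numbers to obtain $Y$, $Y'$, $W$ and $\gamma$. Since $\fl W\le k_b-j+k_c\le k_a$, we have $\gamma\le k_a+1$. On $\{W\ge1\}$, set
$$x_a=k_a+1-W,\qquad x_b=j+Y,\qquad x_c=Y'.$$
On $\{W<1\}$, the construction in Lemma~\ref{lem:add} gives $Y=Y'=V$, which is conditionally uniform on $[0,1]$. There we set $x_b=j+V$ and $x_c=1-V$, and we take $x_a$ uniform on $[k_a,\alpha_a]$.

The triple is a.s.\ $q$-admissible on both events. The variables $x_b$ and $x_c$ are uniform on the terminal intervals $[j,\alpha_b]$ and $[0,\alpha_c]$. The density of $x_a$ is $1/\gamma$ on $[k_a+1-\gamma,k_a]$, and it is $1/(\gamma(\alpha_a-k_a))\ge1/\gamma$ on $[k_a,\alpha_a]$. Its law is thus a mixture of uniform laws on terminal intervals. Again, \eqref{eq:second} gives $B\ge0$.

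\emph{Step 4: hypothesis (B).} If $k_c=0$, the triple of Case~1 satisfies $x_a+x_b=q$, and \eqref{eq:second} gives $B\ge0$. Otherwise, $\alpha_1$, $\alpha_2$, $\alpha_3$ and $\alpha_3'$ all exceed one. Lemma~\ref{lem:m}(2) then gives
$$\sum_i\E[Z_i]\ge q-1+3(\sqrt2-1)>q+\frac15.$$
By Lemma~\ref{lem:mixing}(1), the $Z_i$ can be coupled to have a constant sum, and this constant exceeds $q+1/5$. Equation \eqref{eq:first} gives $B\ge0$.
\end{proof}

\end{document}
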